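# When Belief Propagation Solves Unipartite b-Matching: An Exact Count for Generic Weights and a Spectral Formula for Noisy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-product belief propagation can fail on $b$-matching problems that are not bipartite. We determine how often it succeeds in two settings. First, on every graph, the number of quota vectors on which it converges is the same for all generic edge weights. On the complete graph these form a fraction $(1.455\ldots+o(1))\,n^{-1/8}$ of all degree sequences.

Second, we fix quotas on the complete graph that are at least $\log^{24}n$ and within a factor $n^{1/8}$ of each other. The weights are independent, with densities of controlled size and smoothness at the selection threshold, and need not be identically distributed. We give the probability of convergence up to a factor $1+o(1)$, in terms of the spectrum and stationary distribution of an explicit random walk. For dense quotas away from the boundary of feasibility, this covers any bounded weight matrix with Gaussian noise of fixed variance.

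## 1 INTRODUCTION

This article studies the scalar message passing rule of Huang and Jebara [5, 6] on graphs that are not bipartite. The rule has been proposed there for social networks and dating services, where each node has its own quota and the weights carry real structure. We make two contributions: (1) an exact count of the solvable quota vectors, valid for every graph and all generic weights, and (2) a sharp asymptotic formula for the probability of solving one given quota vector when the weights are noisy.

The count does not depend on the weights. In particular, no generic weight matrix on a large complete graph lets belief propagation solve more than a vanishing fraction of the degree sequences.

For noisy weights, under the assumptions of Section 3, the probability of convergence is asymptotic to

$$
\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi}\Big(\sum_i\nu_i^2\Big)^{1/4}\prod_{i=2}^n\Big(\frac{1-\lambda_i}{1+\lambda_i}\Big)^{1/2}.
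$$

Here $\nu$ and the $\lambda_i$ are the stationary distribution and eigenvalues of a random walk. The walk chooses each edge in proportion to the density of its weight at the selection threshold. Positive eigenvalues, which reflect communities, lower the probability. Negative eigenvalues, which reflect approximate bipartiteness, raise it. An uneven degree distribution can change the power of $n$.

### 1.1 PREVIOUS WORK

Belief propagation finds a unique optimal matching [1] or $b$-matching [5] on bipartite graphs. On general graphs, its convergence is governed by integrality of the linear programming relaxation [2, 12]. That criterion does not say how often the relaxation is integral.

For identically distributed weights, Wästlund [15] and Lucibello et al. [8] study the optimal value of the relaxation. For stable roommates, where odd cycles are also the obstruction, Mertens [10] conjectured a solvability probability of order $n^{-1/4}$. Chin and Michelen [3] proved the upper bound $n^{-1/17}$ for that problem.

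Our first theorem is a short application of Zaslavsky's region count [16] and Stanley's enumeration of degree sequences [13]. The second is the main technical result. Its proof borrows the switching method of graph enumeration [9] and Joyal's exchange of paths for cycles [7]. It also changes variables from weights to dual potentials, as Mordant [11] does for the assignment problem.

### 1.2 OUTLINE

Section 2 reviews the algorithm and proves the exact count. Section 3 describes the noise model and proves the spectral formula. Section 4 gives two examples, and Section 5 discusses limitations.

## 2 ARBITRARY WEIGHTS

Let $G=(V,E)$ be a simple graph on $n$ nodes, with costs $w_e$ (negated profits) and quotas $b_i$. A $b$-matching is a subgraph with degree vector $b$. The relaxation is

$$
\mathrm{LP}(b):\qquad \min\sum_e w_ex_e\quad\text{subject to}\quad \sum_{e\ni i}x_e=b_i,\quad 0\le x_e\le1.
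$$

For $y\in\mathbb R^V$ and $e=ij$, write $y_e=y_i+y_j$. The dual maximizes

$$
g(y)=\sum_i b_iy_i-\sum_e(y_e-w_e)_+ .
$$

A feasible $x$ and a vector $y$ are both optimal exactly when $x_e=1$ for $w_e<y_e$ and $x_e=0$ for $w_e>y_e$.

The linear forms $y_e$, $e\in H$, are independent exactly when $H$ is a *quasi-forest*: each component is a tree or has a single cycle, which is odd. Call $w$ *generic* if the system $y_e=w_e$, $e\in H$, is solvable only for quasi-forests $H$. This excludes finitely many hyperplanes of weights.

For generic $w$, a feasible relaxation has a unique optimum, and its fractional edges form a quasi-forest. If $b$ is integral, that quasi-forest has no leaves, so it consists of disjoint odd cycles with value $1/2$. By strict complementarity, some optimal dual has $y_e\ne w_e$ on all other edges.

### 2.1 MESSAGE PASSING

For a feasible instance, first remove, repeatedly, nodes whose quota is zero or equals their degree, and adjust the other quotas. In logarithmic form and up to scaling, the update of [5, 6] is

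$$
m^{t+1}_{i\to j}=w_{ij}-\big(\text{the $b_i$-th smallest of } m^t_{k\to i},\ k\ne j\big).
$$

The initial messages are arbitrary. Node $i$ selects its $b_i$ smallest incoming messages. The algorithm *converges* if these selections eventually always form one fixed $b$-matching. The next lemma is essentially from [2, 12], and we include a proof for completeness.

**Lemma 1.** *For generic weights, belief propagation converges if and only if the optimum of $\mathrm{LP}(b)$ is integral. It then finds that optimum.*

*Proof.* Suppose the optimum is a $b$-matching $F$. Choose $y$ and $\delta>0$ with $w_e-y_e\le-\delta$ on $F$ and $w_e-y_e\ge\delta$ elsewhere. Let $A_t$ be the maximum of $m^t_{i\to j}-y_j$ on $F$, and $C_t$ its minimum off $F$. The update gives $A_{t+1}\le-\delta-C_t$ and $C_{t+1}\ge\delta-A_t$. Hence $C_t-A_t\to\infty$, and $F$ is eventually selected.

Conversely, suppose $F$ is selected from time $T$ on. Let $l_i^t\le r_i^t$ be the $b_i$-th and $(b_i+1)$-th smallest messages into $i$. Then $w_{ij}\le r_i^t+l_j^{t+1}$ on $F$, and $w_{ij}\ge l_i^t+r_j^{t+1}$ off $F$. Let $y_i$ be the average of $(r_i^t+l_i^{t+1})/2$ over $T\le t<T+N$. By telescoping, the average of $(l_i^t+r_i^{t+1})/2$ is at least $y_i-(r_i^T-l_i^T)/(2N)$. So $w_e\le y_e$ on $F$ and $w_e\ge y_e-O(1/N)$ off $F$. Letting $N\to\infty$ shows that $F$ is optimal for the relaxation. ∎

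### 2.2 COUNTING SOLVABLE QUOTAS

**Theorem 1.** *Let $G$ be any graph and let $w$ be generic. For each family $\mathcal C$ of vertex-disjoint odd cycles, the number of feasible integer vectors $b$ whose optimum has fractional edge set $\mathcal C$ equals the number of quasi-forests containing $\mathcal C$. In particular, belief propagation converges on exactly as many quota vectors as $G$ has quasi-forests. For $G=K_n$, these form a fraction*

$$
(1+o(1))\,\frac{2^{7/8}\sqrt e\;\Gamma(1/4)}{\Gamma(1/8)}\;n^{-1/8}
$$

*of the degree sequences of labeled graphs on $n$ nodes.*

*Proof.* Let $L$ be the affine space defined by $y_e=w_e$ for $e\in\mathcal C$. The hyperplanes $y_e=w_e$, $e\notin\mathcal C$, cut $L$ into open regions. Zaslavsky's formula [16] gives their number as $\sum_I(-1)^{|I|-\operatorname{rank}I}$, summed over sets of hyperplanes with a common point in $L$. By genericity, these are the sets $I$ for which $\mathcal C\cup I$ is a quasi-forest, and each contributes $1$.

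Given a region, put $x_e=1/2$ on $\mathcal C$ and $x_e=\mathbf 1\{w_e<y_e\}$ elsewhere. This $x$ has an integer degree vector $b$ and is optimal for $\mathrm{LP}(b)$. Different regions give different $b$, because optima are unique. Every $b$ with fractional edge set $\mathcal C$ arises, by strict complementarity. This proves the count, and Lemma 1 gives the second statement.

On $K_n$, let $Q_u(n)$ count quasi-forests with weight $u$ per cycle. Stanley [13] showed that the number of degree sequences is $(Q_2(n)+Q_0(n))/2$. With $T=ze^T$ the generating function of rooted trees,

$$
\sum_nQ_u(n)\frac{z^n}{n!}=e^{T-T^2/2-uT/2}\Big(\frac{1+T}{1-T}\Big)^{u/4}.
$$

Since $1-T\sim\sqrt{2(1-ez)}$, singularity analysis [4] gives, for $u=1,2$,

$$
Q_u(n)\sim n!\,e^n\,\frac{e^{(1-u)/2}\,2^{u/8}}{\Gamma(u/8)}\,n^{u/8-1}.
$$

The number of forests $Q_0(n)=O(n^{n-2})$ is of lower order. The required fraction is therefore asymptotic to $2Q_1(n)/Q_2(n)$. ∎

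For example, exactly ten degree sequences on six nodes defeat the algorithm, one for each pair of disjoint triangles. The generic weights only decide which ten they are.

## 3 NOISY WEIGHTS

Now let $G=K_n$, and fix integer quotas with even sum $B$. Let the weights be independent with densities $f_e$. Scaling all weights by a positive constant, or subtracting $y_i+y_j$ from each $w_{ij}$, does not change the optimum. We use this freedom to put the expected selection threshold at zero. Write

$$
q_{ij}=b_ib_j/B,\qquad p_e=\Pr(w_e<0),\qquad c_e=f_e(0).
$$

We assume the following, for a fixed constant $\Lambda$.

* **(A1)** $\log^{24}n\le b_i\le n^{1/8}b_j$ for all $i,j$.
* **(A2)** Both $p_e$ and $c_e$ lie in $[q_e/\Lambda,\Lambda q_e]$, and $p_e\le1-1/\Lambda$. Also $|f_e(t)-c_e|\le\Lambda c_e|t|$ for $|t|\le1/\Lambda$.
* **(A3)** $\big|\sum_{j\ne i}p_{ij}-b_i\big|\le b_i\log^{-9}n$ for all $i$.

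Let $K(i,j)=c_{ij}/\sum_kc_{ik}$, with $c_{ii}=0$. This reversible kernel has a stationary distribution $\nu$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Set

$$
\kappa=\sum_i\nu_i^2,\qquad \Delta=\prod_{i=2}^n\Big(\frac{1-\lambda_i}{1+\lambda_i}\Big)^{1/2}.
$$

**Theorem 2.** *Under (A1)–(A3), as $n\to\infty$,*

$$
\Pr(\text{belief propagation converges})=(1+o(1))\,\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi}\;\kappa^{1/4}\Delta .
$$

*Moreover, $\sqrt\kappa$ times the number of fractional edges of the optimum converges in distribution to the product of two independent variables. One has density $re^{-r^2/2}$ on $r>0$, and the other is $\mathrm{Beta}(\frac12,\frac12)$.*

The proof perturbs the quota of one node, which creates a fractional path. Local rewiring compares this path with the fractional cycles of the unperturbed problem. The comparison yields a distributional equation with a unique solution.

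Below, $C$ and $c$ denote positive constants depending only on $\Lambda$. Put $\eta=\log^{-5}n$ and $h=\nu_{\max}/\nu_{\min}\le Cn^{1/8}$, so that $1/n\le\kappa\le h/n$. Assumption (A2) gives $c\nu_j\le K(i,j)\le C\nu_j$ for $i\ne j$. Thus $K^2(i,j)\ge c\nu_j$, and Doeblin's argument gives

$$
|K^t(i,j)/\nu_j-1|\le Ce^{-ct}\qquad(t\ge1).\tag{1}
$$

### 3.1 DEVIATION BOUNDS

Call an edge *low* if $w_e<-\eta$ and *high* if $w_e>\eta$. These events have probabilities $\alpha_e\ge cq_e$ and $\bar\alpha_e\ge c$. Define

$$
N_{ij}=\sum_{k\ne i,j}b_k\frac{\mathbf 1\{ik\text{ low},\ jk\text{ high}\}}{\alpha_{ik}\bar\alpha_{jk}},\qquad
N^-=\sum_eq_e\frac{\mathbf 1\{e\text{ low}\}}{\alpha_e},\qquad
N^+=\sum_eq_e\frac{\mathbf 1\{e\text{ high}\}}{\bar\alpha_e}.
$$

Call the weights *regular* if both of the following hold.

* **(R1)** Every $N_{ij}$ is within relative error $\eta$ of $B$, and $N^\pm$ are within relative error $\eta$ of $\sum_eq_e$.
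* **(R2)** For every real $\beta$ with $\|\beta-b\|_\infty\le2$, the program $\mathrm{LP}(\beta)$ has an optimal dual with $\|y\|_\infty<\eta/2$.

**Lemma 2.** *The weights are regular with probability at least $1-\exp(-c\log^6n)$.*

*Proof.* The terms of $N_{ij}$ are at most $CB/b_i$, and those of $N^\pm$ are at most $C$. Bernstein's inequality gives (R1).

Put $\theta=\eta/(20\log n)$, $\xi=\log^{-9}n$ and $b(A)=\sum_{i\in A}b_i$. Let $e_I(A,A')$ count the pairs $(i,j)\in A\times A'$ with $w_{ij}\in I$, where $I$ is one of $(-\infty,0)$, $[-\eta,\eta]$, $[0,\theta)$ and $[-\theta,0)$. With the stated probability, for all $i,A,A'$,

$$
|e_I(i,V)-\mathbb Ee_I(i,V)|\le\xi b_i,\qquad
|e_I(A,A')-\mathbb Ee_I(A,A')|\le\xi\sqrt{b(A)b(A')}.\tag{2}
$$

The first bound is Bernstein's inequality. For the second, center the matrix with entries $\mathbf 1\{w_{ij}\in I\}/\sqrt{b_ib_j}$. By matrix Bernstein [14], its norm exceeds $\xi$ with probability at most $2n\exp(-\xi^2/(2\sigma^2+2R\xi/3))$. Here the bound $R$ on the summands and the matrix variance $\sigma^2$ are both at most $C/\min_i b_i$.

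Assume (2). Then $|\beta_i-e_{(-\infty,0)}(i,V)|\le3\xi b_i$. Let $y$ maximize the dual objective $g$ of $\mathrm{LP}(\beta)$ on the cube $\|y\|_\infty\le\eta/2$. Suppose that $y$ lies on the boundary.

For $t\ge\eta/4$, put $A=\{i:y_i\ge t\}$ and $A'=\{j:y_j\le-t+\theta\}$. For $i\in A$, decreasing $y_i$ cannot increase $g$, so $\#\{j:w_{ij}<y_i+y_j\}\le\beta_i$. Also $y_i+y_j>\theta$ for $j\notin A'$, and $y_i+y_j>-\eta$ for all $j$. Summing over $i\in A$ gives

$$
e_{[0,\theta)}(A,V)\le e_{[-\eta,\eta]}(A,A')+3\xi\, b(A).
$$

By (2),

$$
c\theta\, b(A)\le C\eta\, b(A)b(A')/B+\xi\sqrt{b(A)b(A')}+4\xi\, b(A).
$$

Hence $b(A')\ge\min\{2b(A),\,cB/\log n\}$. The same holds with the signs of $y$ reversed.

Start at $t=\eta/2$ and iterate at most $5\log n$ times. We obtain a set $A$ with $b(A)\ge cB/\log n$ on which $y$ has constant sign and $|y_i|\ge\eta/4$. By (2), at least $cB\log^{-8}n$ edges inside $A$ have weights of that sign and of magnitude at most $\theta$. Therefore

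$$
\begin{aligned}
g(y)-g(0)&=\sum_iy_i\big(\beta_i-e_{(-\infty,0)}(i,V)\big)-\sum_{e:\ w_e\text{ between }0\text{ and }y_e}|y_e-w_e|\\
&\le 2\eta\xi B-c\eta B\log^{-8}n<0,
\end{aligned}
$$

a contradiction. So $y$ is interior, and by concavity it is a global maximizer. ∎

Feasibility does not depend on the weights. Thus, for large $n$, all the programs in (R2) are feasible.

### 3.2 ENCODING AS A POINTER MAP

Let $u_i$ be the $i$-th unit vector, and let $\chi$ be an independent fair bit. For a list of at most three *roots* $r_1,r_2,\ldots$, with repetitions allowed, consider

$$
\beta=b+\chi u_1+\sum_t\varepsilon^tu_{r_t},\qquad\varepsilon\downarrow0 .
$$

The optimum is continuous and piecewise linear in $\beta$, so its fractional edge set $H$ is constant for small $\varepsilon$.

The quasi-forest $H$ covers all roots, and only roots can be leaves. It has no tree component with an edge. Indeed, such a component would contain a root, while the quota sums of its two sides would have to differ by an integer.

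Orient $H$ toward its cycles, and orient each cycle by a fair coin. This gives a map from the vertex set $S$ of $H$ to itself. Color a cycle *half* if its values tend to $1/2$, and *whole* if they tend to integers.

Accordingly, a *configuration* $\omega$ consists of a list of at most three roots, a domain $S$ containing them, a map $\omega:S\to S$, and a coloring of its cycles. We require that:

* all cycles have odd length at least three;
* every node without a preimage is a root;
* every whole cycle is reached from a root.

A configuration determines the fractional values $x_H$. To see this, solve the degree equations modulo one, starting from the leaves. Tree edges receive nonintegral values close to integers. Each odd cycle has two solutions, differing by $1/2$, and the color selects one. The whole solution is nonintegral exactly when the component has a root.

Let $d(\omega)$ be the limiting degree vector of $x_H$. It is integral, and it equals $1$ at every nonroot of degree two in $H$. Hence $\|d(\omega)-\mathbf 1_S\|_1\le C$, and $H$ has bounded degrees. The edges with $x_e=1$ must have degree vector $b+\chi u_1-d(\omega)$. That vector needs an even sum, so $\chi$ is the parity of the number of half cycles.

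Let $W(\omega)$ be the probability of obtaining $\omega$ from its root list, and put

$$
K(\omega)=\prod_{i\in S}K(i,\omega(i)),\qquad \rho(\omega)=W(\omega)/K(\omega).
$$

Appending a root $r$ is a perturbation of smaller order. It preserves all fractional edges and colors, and it creates no half cycle. So for $\omega$ with at most two roots,

$$
\rho(\omega)=\sum_PK(P)\,\rho(\omega\cup P).\tag{3}
$$

Here $P$ ranges over pointer paths from $r$ that end by entering $S$ or by closing a whole odd cycle, and $K(P)$ is the product of their transition probabilities. If $r\in S$, then $P$ is empty.

Call a function $\operatorname{err}\ge0$ *negligible* if $\sum_\omega K(\omega)\operatorname{err}(\omega)\le\exp(-c\log^6n)$.

**Lemma 3.** *There is a negligible function $\operatorname{err}$ with the following property. If $\omega$ and $\omega'$ have the same domain and differ in at most ten pointers, then, whatever their roots and colors,*

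$$
\rho(\omega)\le(1+C\eta)\,\rho(\omega')+\operatorname{err}(\omega).
$$

*Proof.* Let $\widetilde W(\omega)$ be the probability of obtaining $\omega$ with regular weights. By Lemma 2, $\operatorname{err}=(W-\widetilde W)/K$ is negligible.

Let $H,H'$ be the two edge sets, and put $E^-=E\setminus(H\cup H')$. Fix $y_S\in(-\eta/2,\eta/2)^S$. Say that the weights on $E^-$ *admit* a vector $D$ if there exist an extension $y$ of $y_S$ with $\|y\|_\infty<\eta/2$ and a set $F\subseteq E^-$ with degree vector $D$ such that

$$
w_e\le y_e\ \text{ on }F,\qquad w_e\ge y_e\ \text{ on }E^-\setminus F.
$$

Let $\mathcal A_m(D)$ be the event that $D$ is admitted and that (R1) holds with error $m\eta$, omitting terms that involve $H\cup H'$. The omitted terms affect each sum by relative error less than $\eta$. The same is true of a change in two weights.

Changing $ik$ from low to high and $jk$ from high to low takes $\mathcal A=\mathcal A_m(D)$ into $\mathcal A'=\mathcal A_{m+1}(D-u_i+u_j)$. Summing over $k$ with $ik,jk\in E^-$, independence gives

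$$
\begin{aligned}
\mathbb E[N_{ij}\mathbf 1_{\mathcal A}]&=\sum_kb_k\Pr(\mathcal A\mid ik\text{ low},\ jk\text{ high})\\
&\le\sum_kb_k\Pr(\mathcal A'\mid ik\text{ high},\ jk\text{ low})=\mathbb E[N_{ji}\mathbf 1_{\mathcal A'}].
\end{aligned}
$$

Thus $\Pr(\mathcal A)\le(1+C\eta)\Pr(\mathcal A')$ for bounded $m$. Changing a single edge and using $N^\pm$ gives, for either sign,

$$
\Pr(\mathcal A_m(D))\le(1+C\eta)\max_{kl}\Pr\big(\mathcal A_{m+1}(D\pm(u_k+u_l))\big).
$$

Combining boundedly many such steps, we obtain

$$
\Pr(\mathcal A_2(D))\le(1+C\eta)\Pr(D'\text{ is admitted})\tag{4}
$$

whenever $D$ and $D'$ have even sums and $\|D-D'\|_1\le C$.

Now substitute $w_e=y_e$ for $e\in H$. The Jacobian has a factor $2$ per cycle, which cancels the probability of the chosen orientation. The bit $\chi$ contributes $1/2$. By complementary slackness, (R2) and uniqueness of the optimum,

$$
\widetilde W(\omega)\le\tfrac12\int\prod_{e\in H}f_e(y_e)\,\max_D\Pr(\mathcal A_2(D))\,dy_S,
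$$

$$
W(\omega')\ge\tfrac12\int\prod_{e\in H'}f_e(y_e)\,\min_{D'}\Pr(D'\text{ is admitted})\,dy_S.
$$

Both integrals are over $(-\eta/2,\eta/2)^S$. The vector $D$ is $b+\chi u_1-d(\omega)$ minus the degree vector of a subset of $H'\setminus H$, and $D'$ is defined symmetrically. So (4) applies.

By (A2), the ratio of the two density products is $(1+O(\eta))K(\omega)/K(\omega')$. This proves the lemma. ∎

We will chain at most $O(\log^4n)$ comparisons. Each has $n^{O(1)}$ choices and changes $K(\omega)$ by a factor $n^{O(1)}$. The accumulated errors therefore stay negligible, and we omit them from now on.

The next lemma lets the domain change.

**Lemma 4.** *Let $\omega$ have at most one root and a nonempty domain $S$. For $v\notin S$ and $u\in S$, let $\omega^{vu}$ be obtained by adding the pointer $v\to u$ and the root $v$. Up to negligible errors, $\rho(\omega)$ and $\rho(\omega^{vu})$ agree within a factor $1+C\eta+Ch/|S|$.*

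*Proof.* Apply (3) to $\omega$ with new root $v$. Apply it also to $\omega^{vu}$ with a new root drawn from $K(v,\cdot)$. This gives

$$
\rho(\omega)=\sum_{P\text{ from }v}K(P)\rho(\omega\cup P),\qquad
\rho(\omega^{vu})=\sum_jK(v,j)\sum_{P'\text{ from }j}K(P')\rho(\omega^{vu}\cup P').
$$

Consider the terms with no pointer into $v$. They correspond one to one through $P=(v\to j)\cup P'$. Corresponding terms have equal coefficients, and their configurations have the same domain and differ in at most one pointer. By Lemma 3, these two partial sums agree within a factor $1+C\eta$.

In every other term, the last pointer enters $v$. Redirect it to each node of $S$ in turn. This produces terms of the first kind, distinct for distinct original terms, whose coefficients total at least $c|S|/h$ times the original coefficient. By Lemma 3, the other terms contribute at most $Ch/|S|$ times the corresponding partial sum.

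Summing over paths keeps the errors negligible, because a configuration determines the one it extends. ∎

### 3.3 SIZE BOUNDS

The *unrooted* configuration uses no root. The *rooted* configuration uses one root $r$, drawn independently from $\nu$, and so takes the value $\omega$ with probability $\nu_rK(\omega)\rho(\omega)$. Let $J\le M$ be their domain sizes. Since $J=0$ forces $\chi=0$, Lemma 1 gives

$$
\Pr(\text{belief propagation converges})=2\Pr(J=0).\tag{5}
$$

**Lemma 5.** *The rooted configuration has more than $\log^2n$ cycles with probability at most $e^{-\log^2n}$. Also,*

$$
\Pr\big(M\notin[n^{1/5},n^{7/10}]\big)=o(n^{-1/4}).
$$

*Proof.* Each bound is a double count using Lemma 3.

*Many cycles.* Let $P_k$ be the probability that exactly $k$ cycles lie outside the orbit of the root. Choose a node $i$ on one of them, point it to $r$, and make the old $\omega(i)$ the root. This changes $\nu_rK(\omega)$ by a bounded factor. Give the move weight $1/\ell$, where $\ell$ is the length of the cycle. The result and $\ell$ determine the move, so $kP_k\le C(\log n)P_{k-1}$. Hence $P_k\le(C\log n)^k/k!$.

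*Small domains.* Let $M\le s=n^{1/5}$. Suppose first that the orbit of $r$ has odd size. Point its last node to $r$, color the resulting cycle half, and forget the root. The result $\omega'$ satisfies $\nu_rK(\omega)\le C\nu_{\max}K(\omega')$ and has at most $2s^2$ preimages. So this case has probability at most $Cs^2h/n$.

If the orbit has even size, then $r$ is a leaf. Delete it and make $u=\omega(r)$ the root. Since $\sum_r\nu_rK(r,u)=\nu_u$, Lemmas 3 and 4 bound this case by $Ch$ times the first. The total is at most $Cs^2h^2/n=O(n^{-0.35})$.

*Large domains.* Choose $i\in S$ and $j\in S\setminus\{i,\omega(i)\}$ such that pointing $i$ to $j$ creates no even cycle. The nodes that reach $i$ form at most two paths, so there are at least $M(M/2-3)$ choices. Make this change, add the old $r'=\omega(i)$ as a second root, and color all cycles half. Then $\nu_{r'}K(\omega')\ge c\nu_{\min}K(\omega)$.

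In the result, $j$ is a root or has at least two preimages, so only boundedly many moves produce it. Probabilities of configurations with two independent roots sum to one. Hence $\mathbb EM^2\le C/\nu_{\min}\le Cn^{9/8}$, and $\Pr(M>n^{7/10})=O(n^{-0.275})$. ∎

### 3.4 CYCLE LENGTHS

The *shape* of an unrooted configuration is the vector $m=(m_3,m_5,\ldots)$ counting its cycles by length. The shape of a rooted configuration records its size, the length $k$ and color of the cycle reached from the root, and the counts $m$ of the other cycles. Put

$$
\tau_\ell=\operatorname{tr}K^\ell,\qquad \kappa_k=\sum_i\nu_iK^k(i,i),\qquad \zeta(m)=\prod_\ell\frac{(\tau_\ell/\ell)^{m_\ell}}{m_\ell!}.
$$

By (1), $|\tau_\ell-1|\le Ce^{-c\ell}$ and $|\kappa_k/\kappa-1|\le Ce^{-ck}$.

**Lemma 6.** *For $n^{1/5}\le s\le n^{7/10}$ there are numbers $Z_s$ with the following property. Uniformly over shapes with $s$ nodes and at most $\log^2n$ cycles, up to additive errors $\exp(-c\log^6n)$:*

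* *an unrooted shape has probability $(1+o(1))\,\zeta(m)Z_s$;*
* *a rooted shape has probability $(1+o(1))\,\kappa_k\,\zeta(m)Z_s$.*

*Proof.* For a sequence $v=(v_1,\dots,v_s)$ of distinct nodes, let $\rho(v)$ be the value of $\rho$ on the configuration

$$
v_1\to v_2\to\dots\to v_s\to v_{s-2},
$$

with root $v_1$ and a half triangle. Define

$$
\Pi(v)=\nu_{v_1}\prod_{i<s}K(v_i,v_{i+1}),\qquad Z_s=\sum_v\Pi(v)\rho(v).
$$

Deleting one entry changes $\rho(v)$ by a factor $1+O(\eta)$: make that entry a leaf by Lemma 3, then remove it by Lemma 4. The same bound therefore holds for replacing an entry by an unused node.

Fix a shape. Divide the $s$ positions into consecutive blocks, one for each cycle outside the orbit of the root, followed by one for that orbit if there is a root. Each sequence $v$ then describes a configuration $\omega_v$ of this shape. Each configuration is described $\prod_\ell\ell^{m_\ell}m_\ell!$ times.

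Starting from the configuration that defines $\rho(v)$, redirect the last pointer and cut off the blocks one at a time. Lemma 3 gives $\rho(\omega_v)=(1+o(1))\rho(v)$. Let $\Pi'(v)$ be $K(\omega_v)$, multiplied by $\nu_r$ in the rooted case. It remains to compare $\sum_v\Pi'(v)\rho(v)$ with $Z_s$.

Mark both ends of each block, and the position at which the orbit of the root enters its cycle. Call a position *free* if it is within $\log^2n$ of a mark. There are $O(\log^4n)$ free positions. Fix the entries at all other positions, which form several runs. As the free entries vary, $\rho(v)$ changes only by a factor $1+O(1/\log n)$.

We now sum $\Pi$ and $\Pi'$ over the free entries, at first allowing repeated nodes. Let $R$ be the product of $\Pi$ over the fixed runs. Distinct runs are at least $\log^2n$ steps apart, so by (1) the sum of $\Pi$ is $(1+o(1))R$.

The sum of $\Pi'$ factors over the blocks, as follows, with relative errors $O(e^{-c\log^2n})$.

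* A cycle block with no fixed run contributes $\tau_\ell$. With a fixed run it contributes $\Pi$ of that run, and then $\tau_\ell=1$ to the same accuracy.
* In the root's block, let $x$ be the node at which the cycle is entered. The part before $x$ contributes $\nu_x$, times $\Pi$ of its fixed run if it has one. Summing over $x$ and the cycle then gives $\kappa_k$, times $\Pi$ of the cycle's fixed run if it has one.

So the sum of $\Pi'$ is $(1+o(1))R\prod_\ell\tau_\ell^{m_\ell}$, with an extra factor $\kappa_k$ in the rooted case.

Finally, under either product weight, a free entry takes any given value with conditional probability at most $Ch^2/n$. Excluding repetitions therefore loses a fraction $O(sh^2n^{-1}\log^4n)=o(1)$. Summing over the fixed entries completes the proof. ∎

### 3.5 THE LIMIT DISTRIBUTION

*Proof of Theorem 2.* Let $a_j$ be the sum of $\zeta(m)$ over all $m$ with $\sum_\ell\ell m_\ell=j$. Since $\tau_1=0$,

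$$
\sum_ja_jz^j=\Big(\frac{1+z}{1-z}\Big)^{1/2}\exp\Big(\sum_{\ell\text{ odd}}\frac{\tau_\ell-1}{\ell}z^\ell\Big).
$$

The coefficients of the first factor are asymptotic to $\sqrt{2/(\pi j)}$. Those of the second decay geometrically, uniformly in $n$. Its value at $z=1$ is $\exp\sum_{i\ge2}\operatorname{artanh}\lambda_i=1/\Delta$. Hence $c\le\Delta\le C$ and

$$
a_j\sim\Delta^{-1}\sqrt{2/(\pi j)}\qquad(j\to\infty).\tag{6}
$$

Let $n^{1/5}\le s\le n^{7/10}$. Write $\approx$ for equality up to a uniform factor $1+o(1)$ and an additive error $O(n^{-10})$. Shapes with more than $\log^2n$ cycles have superpolynomially small probability by Lemma 5. Their total $\zeta$-weight is also superpolynomially small, since counts with $k$ cycles contribute at most $(C\log n)^k/k!$. Summing Lemma 6 therefore gives

$$
\Pr(J=s)\approx a_sZ_s,\qquad
\Pr(M=s,\,J=j)\approx Z_s\Big(a_j\sum_{k\le s-j}\kappa_k+\sum_{k\le j}\kappa_ka_{j-k}\Big).
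$$

Here $k\ge3$ is odd. The two terms correspond to the root reaching a whole cycle or a half cycle.

By (6), the bracket is $(1+o(1))\kappa a_j(s+j)/2$, both for $j=0$ and as $j\to\infty$. It is always $O(\kappa s/\sqrt{j+1})$. Since $\int_0^1(1+t)t^{-1/2}dt=8/3$, we obtain

$$
\Pr(M=s)\approx\tfrac43\,\kappa s^2\,\Pr(J=s),\tag{7}
$$

$$
\Pr(M=s,\,J=0)\approx\tfrac38\,\Delta\sqrt{\frac{\pi}{2s}}\;\Pr(M=s).\tag{8}
$$

We also find that $J/M$ is asymptotically independent of $M$. It converges in distribution to a variable $U$ with density $\frac38(1+t)t^{-1/2}$ on $(0,1)$.

By (7) and Lemma 5, $\sqrt\kappa J$ is tight. Since $U>0$, so is $\sqrt\kappa M$. Equation (7) also gives

$$
\Pr\big(n^{1/5}\le M\le t/\sqrt\kappa\big)\le Ct^2+O(n^{-9})\qquad(0<t\le1).\tag{9}
$$

Let $(X,Y)$ be any subsequential limit of $\sqrt\kappa\,(J,M)$. Then $Y>0$ and

$$
X=UY\ \text{ with $U$ independent of $Y$},\qquad \Pr(Y\in dt)=\tfrac43t^2\Pr(X\in dt).
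$$

Put $\mu(z)=\mathbb EX^z$. The two relations give $\mu(z)=\frac43\,\mathbb E[U^z]\,\mu(z+2)$, that is,

$$
\mu(z+2)=\frac{(z+\frac12)(z+\frac32)}{z+1}\,\mu(z),\qquad\mu(0)=1 .
$$

So for even integers $z\ge0$,

$$
\mu(z)=2^{z/2}\,\Gamma\Big(1+\frac z2\Big)\cdot\frac{\Gamma(z+\frac12)}{\sqrt\pi\,\Gamma(z+1)}.\tag{10}
$$

These are the even moments of the product in the theorem. They determine the law of $X\ge0$, because they give $X^2$ a finite exponential moment. Thus the whole sequence converges, and (10) holds for all real $z\ge0$.

The event $\chi=0$ is the event that $J$ is even. By (6), restricting the joint formula to even $j$ halves the limiting measure and otherwise leaves it unchanged. This proves the second claim.

For the first claim, sum (8) over $s$. Sizes outside the range contribute $o(n^{-1/4})=o(\kappa^{1/4})$ by Lemma 5. Inside the range, (9) gives uniform integrability of $(\sqrt\kappa M)^{-1/2}$. Hence

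$$
2\Pr(J=0)\sim\tfrac34\,\Delta\sqrt{\pi/2}\;\kappa^{1/4}\,\mathbb EY^{-1/2}=\Delta\sqrt{\pi/2}\;\kappa^{1/4}\,\mu(3/2).
$$

Since $\mu(3/2)=2^{3/4}\Gamma(3/4)/\pi$, equation (5) completes the proof. ∎

## 4 EXAMPLES

In both examples the graph is $K_n$ and the quotas are integers with even sum.

### 4.1 AN ARBITRARY SIGNAL WITH GAUSSIAN NOISE

**Corollary 1.** *Fix $\sigma,\delta>0$. Let $w_e=A_e+\sigma g_e$, where the $A_e\in[-1,1]$ are arbitrary and the $g_e$ are independent standard Gaussians. Suppose $b$ is the degree vector of some $x\in[\delta,1-\delta]^E$. Then the equations*

$$
\sum_{j\ne i}\Pr(w_{ij}<y_i+y_j)=b_i\qquad(i\in V)
$$

*have a unique solution, and Theorem 2 holds with $c_e\propto\exp(-(y_e-A_e)^2/2\sigma^2)$. In particular, the probability of convergence is $\Theta(n^{-1/4})$ for every such signal.*

*Proof.* These are the stationarity equations of the strictly convex function $\sum_e\big(\mathbb E(y_e-w_e)_+-x_ey_e\big)$. Each term is at least $\delta|y_e|-O(1)$, and is $O(1)$ at zero. So a unique minimizer exists, and it satisfies $\sum_e|y_e|=O(n^2)$.

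Averaging the identity $2y_i=y_{ij}+y_{ik}-y_{jk}$ gives $\sum_i|y_i|=O(n)$. Thus all but $\delta n/4$ coordinates are bounded by a constant. Since $\delta\le b_i/(n-1)\le1-\delta$, the $i$-th equation then bounds every $y_i$. Therefore the weights $w_e-y_e$ satisfy (A1)–(A3). ∎

### 4.2 UNEVEN DEGREE DISTRIBUTIONS

**Corollary 2.** *Let the profits $-w_e$ be independent standard exponentials. If the quotas satisfy (A1) and $\max_ib_i\le n^{3/4}$, the probability of convergence is*

$$
(1+o(1))\,\frac{2^{1/4}\,e\,\Gamma(3/4)}{\sqrt\pi}\left(\frac{\sum_ib_i^2}{(\sum_ib_i)^2}\right)^{1/4}.
$$

*Proof.* Take $y_i=\log(b_i/\sqrt B)$. We have $q_e\le n^{-1/8}$, and $\Pr(w_e-y_e<t)=q_e\exp(t)$ for $|t|\le1$. So (A2) and (A3) hold with $c_e=q_e$.

Now $K(i,j)=b_j/(B-b_i)$ for $j\ne i$. It follows that $\kappa\sim\sum_ib_i^2/B^2$ and that $\tau_\ell\to1$ for each fixed $\ell\ge3$. Since $\tau_1=0$, dominated convergence gives $\Delta\to e$. ∎

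For instance, fix $0<a\le1/8$, and give a fraction $n^{-a}$ of the nodes a quota about $n^a$ times that of the others, within the limits of the corollary. The probability is then of order $n^{-(1-a)/4}$. So the exponent varies continuously with the degree distribution.

## 5 DISCUSSION

We have measured the success of unipartite belief propagation in two ways. When all quota vectors are counted equally, generic weights have no effect on the number solved. When the quotas are fixed and the weights satisfy our noise assumptions, the signal and the degree distribution act through just two quantities, $\kappa$ and $\Delta$. On large complete graphs the success rate tends to zero in both settings, but only polynomially.

Theorem 1 needs only genericity. Theorem 2 needs a complete graph, growing quotas and sufficient noise on every edge. We have not optimized the exponents $24$ and $1/8$ in (A1). The theorem does not cover bounded quotas or the soft degree priors of [6], whose dummy edges have deterministic weights and so fall outside (A2).

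## REFERENCES

[1] M. Bayati, D. Shah and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Trans. Inform. Theory*, 2008.

[2] M. Bayati, C. Borgs, J. Chayes and R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM J. Discrete Math.*, 2011.

[3] B. Chin and M. Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.

[4] P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. *SIAM J. Discrete Math.*, 1990.

[5] B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight b-matching. *AISTATS*, 2007.

[6] T. Jebara and B. Huang. Belief propagation for generalized matching. International patent application WO 2009/094672.

[7] A. Joyal. Une théorie combinatoire des séries formelles. *Adv. Math.*, 1981.

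[8] C. Lucibello, E. Malatesta, G. Parisi and G. Sicuro. The random fractional matching problem. arXiv:1802.02997, 2018.

[9] B. McKay and N. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica*, 1991.

[10] S. Mertens. Random stable matchings. arXiv:cond-mat/0509221, 2005.

[11] G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

[12] S. Sanghavi, D. Malioutov and A. Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. *IEEE Trans. Inform. Theory*, 2011.

[13] R. Stanley. A zonotope associated with graphical degree sequences. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 1991.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[15] J. Wästlund. The mean field traveling salesman and related problems. *Acta Math.*, 2010.

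[16] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, 1975.
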